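# Distribution-free Testing for Low-Weight Halfspaces Does Not Require Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC learning a halfspace over $\{0,1\}^n$ takes $\Theta(n)$ samples, even if all of its weights are $0$ or $1$. Chen and Patel [10] showed that distribution-free testing of halfspaces is almost as expensive, even with queries. Their hard instances have exponentially large weights.

In this work we ask how large the weights must be for testing to be as hard as learning. We give a distribution-free tester that accepts every halfspace with integer weights in $[-W,W]$, rejects every function that is $\epsilon$-far from all halfspaces, and uses $\sqrt n\cdot\mathrm{poly}(W,\log(n/\epsilon))/\epsilon$ samples and queries. Testing is thus polynomially easier than learning for all $W\le n^{c}$, where $c>0$ is a constant. The dependence on both $n$ and $W$ has to be polynomial: we prove lower bounds of $\tilde\Omega(n^{1/3})$ for $W=1$ and $\Omega(n^{1-\delta})$ for $W=n^{O(1/\delta)}$.

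## 1 Introduction

Halfspaces over $\{0,1\}^n$ have VC dimension $n+1$, so they are PAC-learnable from $\Theta(n)$ samples. Small weights do not make learning cheaper. Say that a halfspace has *weight $W$* if it can be written as $w^Tx\ge\theta$ with integers $|w_i|\le W$. Disjunctions have weight $1$, and learning them under the uniform distribution on unit vectors already takes $\Omega(n)$ samples and queries.

In *distribution-free testing*, introduced by Goldreich, Goldwasser and Ron [14], an algorithm queries an unknown function $f$ and samples from an unknown distribution $\mathcal D$. It only has to tell whether $f$ belongs to a given class or is far from it with respect to $\mathcal D$. Its complexity is the total number of samples and queries.

For halfspaces, this task is hardly easier than learning. Lower bounds of $\tilde\Omega(n^{1/5})$ by Glasner and Servedio [13] and $\tilde\Omega(n^{1/3})$ by Chen and Xie [11] were followed by the $\tilde\Omega(n)$ bound of Chen and Patel [10]. Without queries, Blais et al. [5] proved an $\Omega(n/\log n)$ bound, which was recently sharpened to $\Theta(n/\epsilon)$ [8].

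Sublinear testers are known for some special halfspaces: $\tilde O(\sqrt n)$ and later $\tilde O(n^{1/3})$ for conjunctions [12, 11], and $\tilde O(n^{11/12})$ for decision lists [7]. They are also known when the distribution is restricted [17]. In particular, Chen et al. [9] give an $O(n^{2/3})$-query tester over $\mathbb R^n$ that is sound under every distribution and accepts halfspaces under the Gaussian.

Over the hypercube, the proof of [10] hides its samples on a "restricting" hyperplane whose weights have size $2^{(1-o(1))n}$. Are large weights an artifact of that proof, or the source of the hardness? To our knowledge, no $o(n)$ upper bound was known even for weight $1$.

**Our contribution.** We show that the hardness needs large weights, and that it sets in when they are polynomial in $n$. A *$(W,\epsilon)$-tester* is an algorithm that, for every $\mathcal D$ and with probability at least $2/3$, accepts if $f$ is a halfspace of weight $W$ and rejects if $f$ is $\epsilon$-far from all halfspaces.

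**Theorem 1.1.** *For all $n$, $W$ and $\epsilon$, there is a $(W,\epsilon)$-tester over $\{0,1\}^n$ with complexity*
$$\frac{\sqrt n}{\epsilon}\cdot\mathrm{poly}\big(W,\log(n/\epsilon)\big).$$

The theorem makes no assumption on the threshold, the number of relevant variables or the distribution. Neither polynomial dependence can be removed:

**Theorem 1.2.** *(i) For every fixed integer $L\ge2$ there is an $\epsilon_L>0$ such that every $(n^{L+1},\epsilon_L)$-tester has complexity $\Omega(n^{1-1/L})$.*

*(ii) Every $(1,1/4)$-tester has complexity $\Omega(n^{1/3}/\log n)$.*

Our tester is allowed to accept halfspaces of weight larger than $W$. This is also necessary (see Appendix A for the proof):

**Proposition 1.1.** *Distinguishing halfspaces of weight $1$ from functions that are $1/20$-far from halfspaces of weight $1$ has complexity $\Omega(n/\log n)$.*

The exponent of $W$ in Theorem 1.1 is large, and we have not tried to reduce it. For constant $W$, we leave open where the exponent of $n$ lies between $1/3$ and $1/2$.

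### 1.1 Proof Overview

A tester may accept once it has fixed a weight vector $u$, up to a few free parameters, and has checked that $u^Tx$ predicts $f(x)$ on fresh samples. It never has to write $u$ down. We define $u$ by procedures that query $f$, so that $u$ exists whatever $f$ is. The difficulty is to evaluate $u^Tx$ on a dense sample with about $\sqrt n$ queries.

We first collect $r$ coordinates of positive weight and about as many of negative weight, which we call a *ruler*. Balancing a set against the ruler measures its weight, provided that the set has well under $r$ relevant coordinates. A sample that has many relevant coordinates and lies near the threshold lets us extend the ruler. A sample far from the threshold can be replaced by a random subset of itself. So either the ruler grows long enough to measure every set of size $\sqrt n$, or we can arrange that samples have only about $r$ relevant coordinates.

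In both cases we greedily cut at most $\sqrt n$ measurable *blocks* out of samples, until a typical sample has only about $\sqrt n$ coordinates outside them. Those coordinates can be looked up one at a time. On each block we test that the measurements are linear, and then evaluate them by local correction [3, 1]. (Self-correction was first used for distribution-free testing by Halevy and Kushilevitz [15].)

The remaining obstacle is that measurements must be exact. If all weights on the ruler are multiples of $g$, then other weights get rounded, and the errors add up. We show that every resulting failure leads to a small set containing a weight not divisible by $g$. After enough failures we refine the ruler and at least halve $g$. When the ruler is too short to be calibrated, we instead sort coordinates into types and split a type after each failure, in the manner of Angluin's algorithm for automata [2].

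## 2 Preliminaries

**Notation.** We identify points of $\{0,1\}^n$ with subsets of $[n]$ and use labels in $\{0,1\}$. Passing to $\{\pm1\}^n$ changes only the threshold of a halfspace. We write $u(S)=\sum_{i\in S}u_i$ and $S+i=S\cup\{i\}$, and $[P]$ for the indicator of $P$. The random set $Y_p$ contains each element of $Y$ independently with probability $p$. The *rates* are $2^{-1},\dots,2^{-\lceil\log n\rceil}$. A function $f$ is *$\epsilon$-far* if $\Pr_{x\sim\mathcal D}[f(x)\ne h(x)]\ge\epsilon$ for every halfspace $h$.

**Conventions.** In the *yes case*, $f(S)=[w(S)\ge\theta]$ with $\theta$ an integer and integers $|w_i|\le W$. A coordinate is *relevant* if $w_i\neq0$, and $k(S)$ is the number of relevant coordinates in $S$. We describe the tester in the yes case. On other inputs it follows the same instructions, and rejects if a step fails or exceeds a size or query bound stated for the yes case. It accepts only where we say so.

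Let $\ell=\lceil C\log(2nW/\epsilon)\rceil$ for a large constant $C$. We write $\mathrm{poly}$ for any quantity bounded by a fixed polynomial in $W$ and $\ell$. "With high probability" means with probability $1-e^{-\Omega(\ell)}$. We use polynomially many such events, so they all hold with probability $0.99$, and we assume that they do.

Several loops draw fresh samples and occasionally update a state. To run such a loop *until quiet* is to stop after $\ell/\eta$ consecutive draws without an update, where $\eta$ is fixed in Section 3. With high probability, a fresh draw would update the final state with probability at most $\eta$.

**Tools.** We use two results about real-valued affine functions on the hypercube. Distances in this statement are under the uniform distribution.

**Theorem 2.1.** *Let $\varphi:\{0,1\}^m\to\mathbb R$ be given by queries.*

1. *(Bafna et al. [3]) With $O(1)$ queries and success probability $2/3$, one can accept if $\varphi$ is affine and reject if it is $1/10$-far from affine.*
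2. *(Amireddy et al. [1, Theorem 1.1]) If $\varphi$ is $1/10$-close to an affine function $P$, then for any given $y$ one can compute $P(y)$ with $\tilde O(\log m)$ queries and success probability $3/4$.*

We always amplify both procedures by $O(\ell)$ repetitions. The next two lemmas are proved in Appendix A. Let $\kappa=800W^2$.

**Lemma 2.1.** *If $p\le1/2$ and $p\,k(Y)\ge\kappa$, then $|w(Y_p)|\ge W$ with probability at least $3/4$. If also $p|w(Y)|\le1$, then each of $w(Y_p)\ge W$ and $w(Y_p)\le-W$ has probability at least $1/3$.*

**Lemma 2.2.** *If $X$ is a sum of independent mean-zero variables, each bounded by $a\ge1$ in absolute value, then $\Pr[X<1/2]\ge1/(44a^2)$.*

## 3 Preparation

The parameter $r_0=\mathrm{poly}$ is fixed in Section 5.1 and satisfies $r_0\ge48W\ell$. Put
$$b=\lceil\sqrt n\rceil,\qquad \Lambda=2^{12}\kappa^2W^2\ell,\qquad \lambda=10\kappa W\Lambda,\qquad d=10W\lambda r_0.$$
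Let $N=\Theta(d\ell W^2/\epsilon)$ with a large enough constant, and let $\eta=1/(100r_0N)$.

The tester first draws $\ell/\epsilon$ samples and accepts if their labels all agree. With high probability this does not happen when $f$ is $\epsilon$-far. Otherwise, binary search between two samples finds an edge of the cube on which $f$ changes. After negating some variables, we may assume that $f(\emptyset)=0$ and $f(\{i_0\})=1$. In the yes case this gives $1\le\theta\le w_{i_0}\le W$.

### 3.1 The Ruler

Let $Z$ be a set avoiding $i_0$. If $f(Z)=1$, binary search from $\emptyset$ to $Z$ finds a coordinate of positive weight. If $f(Z+i_0)=0$, binary search from $\{i_0\}$ to $Z+i_0$ finds one of negative weight. Call $Z$ *active* if either condition holds. The first holds when $w(Z)\ge W$, the second when $w(Z)\le-W$, and neither when $k(Z)=0$.

The ruler is $R=R^+\cup R^-$, starting from $R^+=\{i_0\}$ and $R^-=\emptyset$. We write $r=|R^+|=|R^-|+1$. Repeat the following until quiet, or until $r=r_0b$. Draw $x\sim\mathcal D$, let $Y=x\setminus R$, and try $\ell$ copies of $Y_p$ at every rate $p$. If coordinates of both signs are found, add a positive one to $R^+$ and a negative one to $R^-$.

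**Lemma 3.1.** *In the yes case, if the loop ends with $r<r_0b$, then with probability at least $1-2\eta$ over $x\sim\mathcal D$ the set $Y=x\setminus R$ satisfies*
$$k(Y)<4\kappa\,(|w(Y)|+1).\tag{3.1}$$

*Proof.* If (3.1) fails, some rate has $\kappa\le p\,k(Y)<2\kappa$, and then $p|w(Y)|\le1$. By Lemma 2.1, such an $x$ causes an update with probability at least $1/2$. ∎

### 3.2 The Thinning Lemma

We define a distribution $\mathcal D'$ on points and a failure symbol $\bot$. If $r=r_0b$, let $\mathcal D'=\mathcal D$. Otherwise, sample from $\mathcal D'$ as follows.

1. Draw $x\sim\mathcal D$ and let $Y=x\setminus R$. Draw $\ell$ copies of $Y_p$ at every rate. Let $p^*$ be the smallest rate at which at least half are active, or $p^*=1$ if there is none. Set $p=\Lambda rp^*$.
2. If $p>1/(4W)$, output $x$.
3. Otherwise draw a fresh $Y_p$. Let $z=Y_p\cup R^-$ if $f(x)=1$, and $z=Y_p\cup R^+$ if $f(x)=0$. Output $z$ if $f(z)=f(x)$, and $\bot$ otherwise.

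**Definition 3.1.** *A pair $(u,\tau)\in\mathbb R^n\times\mathbb R$ is* admissible *if $|u_i|\le2Wr$ for all $i$, $u_i\in[1,2W]$ on $R^+$, $u_i\in[-2W,-1]$ on $R^-$, and $1\le\tau\le u_{i_0}$. It* fits *a point $z$ if either $f(z)=1$ and $u(z)\ge\tau$, or $f(z)=0$ and $u(z)\le\tau-1$. No pair fits $\bot$.*

**Lemma 3.2. (Thinning Lemma)** *(i) In the yes case with $r<r_0b$, a draw from $\mathcal D'$ has two properties with high probability: it is not $\bot$ if $x$ satisfies (3.1), and if it is a point $z$ then $k(z)\le\lambda r$.*

*(ii) If $f$ is $\epsilon$-far, then every admissible pair fails to fit a draw from $\mathcal D'$ with probability at least $\epsilon/(176W^2)$.*

*Proof.* (i) Let $k=k(Y)$. At a rate $p'$, a copy is active with probability at most $p'k$, and with probability at least $3/4$ if $p'k\ge\kappa$. So with high probability $p^*k<2\kappa$, and $p^*k\ge1/4$ unless $p^*=1$. If we stop in step 2, then $k<8\kappa W\Lambda r$. If we reach step 3, then
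$$\Lambda r/4\le pk<2\kappa\Lambda r,$$
and $k(Y_p)\le4\kappa\Lambda r$ by a Chernoff bound. The ruler adds fewer than $2r$ coordinates, so $k(z)\le\lambda r$ in both cases.

Suppose that we reach step 3 and (3.1) holds. Since $k\ge8\kappa$, we have $|w(Y)|\ge k/(8\kappa)$. By Bernstein's inequality, $|w(Y_p)-pw(Y)|\le pk/(16\kappa)$ except with probability
$$2\exp\big(-pk/(1024\kappa^2W^2)\big)\le2e^{-\ell}.$$
Then $w(Y)$ and $w(Y_p)$ have the same sign, and both have absolute value at least $pk/(16\kappa)>rW$. As $|w(S)-\theta|\le rW$ for every $S\subseteq R$, we get $f(z)=f(x)$.

(ii) Condition on an $x$ with $f(x)\ne[u(x)\ge\tau]$, and on $p$. If the output is $x$, it is not fitted. Otherwise $p\le1/(4W)$.

If $f(x)=1$, then $u(Y)<\tau-u(x\cap R)\le2Wr$, so $u(Y_p)$ has mean less than $r/2$. A fit requires $u(Y_p)\ge\tau-u(R^-)\ge r$. If $f(x)=0$, the mean similarly exceeds $-r/2$, and a fit requires $u(Y_p)\le\tau-1-u(R^+)\le-r$. In either case, apply Lemma 2.2 to $\pm(u(Y_p)-pu(Y))/r$ with $a=2W$. ∎

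### 3.3 Blocks and Validation Sets

Let $b'=16W\lambda b$, and repeat the following until quiet. Draw $z\sim\mathcal D'$. If $z$ is a point with at least $b'$ coordinates outside $R$ and the current blocks, make a uniformly random $b$-subset of those coordinates a new *block*. The blocks are disjoint, so there are at most $b$ of them.

**Lemma 3.3.** *In the yes case with $r\ge r_0$, with high probability every block $B$ has $k(B)\le r/(8W)$.*

*Proof.* If $r=r_0b$, this follows from $|B|=b$. Otherwise $k(B)$ is hypergeometric with mean at most $\lambda rb/b'=r/(16W)$, and a Chernoff bound applies. ∎

A *validation set* consists of $N$ fresh draws from $\mathcal D'$. The tester rejects if one of them is $\bot$, or has at least $b'$ coordinates outside $R$ and the blocks.

**Lemma 3.4.** *Let $f$ be $\epsilon$-far, and let $\mathcal U\subseteq\mathbb R^n$ be a subspace of dimension at most $d$, fixed before a validation set is drawn. With high probability, no admissible $(u,\tau)$ with $u\in\mathcal U$ fits the whole set.*

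*Proof.* On each of $f^{-1}(0)$ and $f^{-1}(1)$, the points not fitted by $(u,\tau)$ are cut out by a halfspace in $d$ fixed features. The sets of unfitted points therefore have VC dimension $O(d)$. Now apply Lemma 3.2(ii) and the $\epsilon$-net theorem [6]. ∎

## 4 Warm-Up: Testing with a Short Ruler

Suppose that $r<r_0$. Then points drawn from $\mathcal D'$ have at most $\lambda r=\mathrm{poly}$ relevant coordinates, and we can afford to give the blocks weight zero.

Let $J$ be the union of the blocks, so that $k(J)\le b\lambda r$. Repeat the following until quiet: draw $z\sim\mathcal D'$, and if it is a point with $f(z)\ne f(z\setminus J)$, find a relevant coordinate of $J$ by binary search and remove it from $J$. There are at most $b\lambda r$ updates. From now on we also reject if a validation point has $f(z)\ne f(z\setminus J)$. Every validation point has $|z\setminus J|\le b'+\lambda r$.

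We keep a list of *contexts* $Z\subseteq[n]\setminus J$, initially empty. Let $K$ be the union of $R$ and the contexts. The *type* of a coordinate $i\notin J\cup K$ is the number $\sum_Zf(Z+i)$, and the *null type* is $\sum_Zf(Z)$.

In the yes case, a context $Z$ cuts the integers $-W,\dots,W$ at $\theta-w(Z)$. Two coordinates have the same type exactly when no cut separates their weights. A coordinate has the null type exactly when no cut separates its weight from $0$.

Let $\mathcal U$ consist of the vectors that vanish on $J$ and on the null type, and are constant on every other type. In each round, the tester draws a validation set and computes the types of the coordinates in it. It accepts if an admissible pair with $u\in\mathcal U$ fits every point.

**Lemma 4.1.** *In the yes case, if no such pair exists, then $b\cdot\mathrm{poly}$ queries find a context of size at most $\lambda r$ that makes a new cut.*

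*Proof.* By Helly's theorem, some $d+2$ of the points already admit no such pair, and we keep only these. Obtain $z^\circ$ from $z$ by deleting $J$ and the coordinates of null type.

Suppose first that $f(z^\circ)\neq f(z\setminus J)$ for some $z$. Deleting one coordinate at a time gives a set $Z$ and a null coordinate $i$ with $f(Z+i)\ne f(Z)$. This is a new cut.

Otherwise, let $T_a$ list the coordinates of non-null type $a$ that appear in our points. They are all relevant, so their total number is $\mathrm{poly}$. For $s\in[0,1)$, let $\pi_s$ shift each $T_a$ cyclically by $\lfloor s|T_a|\rfloor$ places. There are $\mathrm{poly}$ distinct permutations $\pi_s$, and we query every $\pi_s(z^\circ)$.

Consider the vector $u\in\mathcal U$ that equals $w$ on $K$ and equals the average of $w$ over $T_a$ on type $a$ (or $0$ if $T_a$ is empty). The pair $(u,\theta)$ is admissible, and $u(z)=\mathbb E_s[w(\pi_s(z^\circ))]$. If every $\pi_s(z^\circ)$ had label $f(z)$, this pair would fit all of our points. So $f(\pi_s(z^\circ))\neq f(z^\circ)$ for some $z$ and $s$. Pass from one set to the other by exchanging coordinates of equal type, one pair at a time. Some exchange gives $f(Z+i)\ne f(Z+j)$ with $i,j$ of equal type, which is again a new cut.

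In both cases $k(Z)\le\lambda r$. Go through the coordinates of $Z$, deleting each one if the two labels still differ without it. This removes every irrelevant coordinate. ∎

The tester adds this context and starts a new round. There are only $2W$ possible cuts, so there are at most $2W+1$ rounds. Throughout, $\dim\mathcal U\le2r+2W\lambda r+2W+1\le d$.

## 5 Testing with a Long Ruler

We now suppose that $r\ge r_0$.

### 5.1 Calibration

We first show how to find the exact weights of a few coordinates, up to a common factor. Let $M_1=256W^{12}$.

**Lemma 5.1. (Calibration Lemma)** *Let $K\subseteq[n]$ satisfy $10W|K|\le r$, and let $i,j\notin K$. Suppose that $w_j>0$ and that each of the weights $w_i,w_j$ occurs at least $M_1$ times in $K$. Then $\mathrm{poly}$ queries determine $w_i/w_j$ with high probability.*

*Proof.* Use the ruler coordinates outside $K\cup\{i,j\}$. Start from the set of all negative ones, remove them one at a time, and then add the positive ones one at a time. This gives a sequence of sets $H$ whose weights increase by steps between $1$ and $W$. Let $\psi(t)$ count those with $w(H)+t\ge\theta$.

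For $S\subseteq K\cup\{i,j\}$, binary search computes $\psi(w(S))$. For all integers $t$ we have $\psi(t+1)-\psi(t)\in\{0,1\}$. The sequence is long enough that $\psi(t+W)-\psi(t)\ge1$ whenever $|t|\le W|K|$.

Let $X=w(K_{1/2})$ and $F(t)=\mathbb E[\psi(X+t)-\psi(X)]$, and let $a\in\{w_i,w_j\}$. The variable $X$ has an independent summand $a\cdot\mathrm{Bin}(M_1,1/2)$. So $X$ and $X+a$ are within total variation distance $M_1^{-1/2}$. For every integer $c$, it follows that $F((c+1)a)-F(ca)$ is within $|c|WM_1^{-1/2}$ of $F(a)$. Summing these estimates,
$$|F(ca)-cF(a)|\le\zeta:=\frac1{16W^3}\qquad\text{for }|c|\le W.$$
Since $F(Ww_j)\ge1$, we get $F(w_j)\ge1/(2W)$. Evaluating $F(w_iw_j)$ in two ways gives $|w_jF(w_i)-w_iF(w_j)|\le2\zeta$. Hence
$$\left|\frac{F(w_i)}{F(w_j)}-\frac{w_i}{w_j}\right|\le\frac1{4W^2}.$$
By sampling, we estimate $F(w_i)$ and $F(w_j)$ well enough to approximate $w_i/w_j$ within $1/(3W^2)$. This identifies it, because distinct fractions with denominators at most $W$ differ by at least $1/W^2$. ∎

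Let $\mu(s)=1000W^2M_1s$. Draw a random $s$-subset of a set $E$ with $|E|\ge\mu(s)$. Except with probability
$$\frac{s(2W+1)(M_1+2)}{|E|}\le\frac1{250W},\tag{5.1}$$
every weight in the subset occurs at least $M_1+2$ times in $E$. We now fix the remaining parameters, all of which are $\mathrm{poly}$:
$$s_0=16W^5\ell,\quad M=\mu(s_0),\quad t^*=W(M+1),\quad s_1=3Wt^*,\quad r_0=20W\mu(Ws_1).$$

Take sets $E^+\subseteq R^+$ and $E^-\subseteq R^-$ of size $\mu(Ws_1)$, and draw a random $Ws_1$-subset of each. Fix a drawn coordinate $j_0\in E^+$. Compare every other drawn coordinate $i$ with $j_0$ by Lemma 5.1, using $K=(E^+\cup E^-)\setminus\{i,j_0\}$. By pigeonhole we obtain sets $A^+$ and $A^-$, each of $s_1$ coordinates of equal weight, positive and negative respectively.

The tester maintains a *calibrated set* $A$. It consists of $A^+$, $A^-$ and at most $\log W$ further classes, each of $W$ coordinates of equal weight. Initially $A=A^+\cup A^-$. Let $g$ be the greatest common divisor of the weights in $A$. The tester knows their ratios, so it knows $\hat w_i:=w_i/g$ for every $i\in A$. We call a coordinate *exceptional* if $g\nmid w_i$.

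**Lemma 5.2.** *For every integer $t$ with $|t|\le t^*$ there is a set $G_t\subseteq A$ with $\hat w(G_t)=t$.*

*Proof.* Let $\hat w$ equal $a$ on $A^+$ and $-a'$ on $A^-$. The values of the classes generate $\mathbb Z/a\mathbb Z$, so fewer than $W$ coordinates suffice to match $t$ modulo $a$. What remains is a multiple $t'$ of $a$ with $|t'|\le2t^*$. If $t'\ge0$, add $t'/a$ coordinates of $A^+$. Otherwise add $|t'|$ coordinates of $A^-$ and $(a'-1)|t'|/a$ of $A^+$. ∎

### 5.2 Lookups and Witnesses

By querying $G_1,\dots,G_W$, the tester finds $\hat\theta=\lceil\theta/g\rceil$. For $i\notin A$, define $\hat w_i$ to be the largest integer $v\in[-W,W]$ with $f(G_{\hat\theta-v}+i)=1$, or $-W$ if there is none. Looking up $\hat w_i$ costs $O(W)$ queries. In the yes case,
$$\hat w_i=\lceil\theta/g\rceil-\lceil(\theta-w_i)/g\rceil.\tag{5.2}$$
Thus $|g\hat w_i-w_i|<g$ and $\hat w_iw_i\ge0$. Moreover, $g\hat w_i=w_i$ unless $i$ is exceptional.

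The tester also maintains a set $E$, disjoint from $A$ and initially empty, whose weights it treats as free parameters. During a round, $|E|<M$. A *witness* is a set of at most $2W^3$ coordinates outside $A\cup E$, at least one of which is exceptional. An *inversion* is a pair of sets $S,S'$ with
$$S\cap E=S'\cap E,\qquad f(S)=0,\qquad f(S')=1,\qquad \hat w(S')\le\hat w(S).$$

**Lemma 5.3.** *In the yes case, an inversion yields a witness after $O(W|S\triangle S'|)$ queries.*

*Proof.* Look up $\hat w$ on $S\triangle S'$. Each flip needed to turn $S$ into $S'$ changes $\hat w$ by an integer in $[-W,W]$, and these changes sum to at most $0$. We partition the flips into groups of size at most $2W^3$, each with sum at most $0$.

Flips of value $0$ form singleton groups. While at least $W^2$ flips of each sign remain, there are $W$ flips of some value $a>0$ and $W$ of some value $-a'<0$. We make a group from $a'$ of the former and $a$ of the latter.

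When this stops, either fewer than $W^2$ positive flips remain, or fewer than $W^2$ negative flips remain and hence fewer than $W^3$ positive ones. Form one group from all remaining positive flips and $W^3$ negative flips, or all negative flips if there are fewer. The other negative flips form singletons.

Apply the groups in turn, querying $f$ after each. Some group changes the label from $0$ to $1$. It increases $w$ but not $g\hat w$, so it contains an exceptional coordinate. Remove from it any coordinates of $A$. ∎

### 5.3 One Round

Let $R'=R\setminus(A\cup E)$, which contains at least $r/2$ coordinates of each sign. A round begins by looking up $\hat w$ on $R'$. If some $\hat w_i=0$, then $\{i\}$ is a witness and the round ends.

Otherwise, the interval $I=[\hat w(R'\cap R^-),\,\hat w(R'\cap R^+)]$ contains $[-r/2,r/2]$. Every integer $t\in I$ is within $W$ of the value of a subset of $R'$. So we can extend Lemma 5.2 by fixing, for each $t\in I$ with $|t|>t^*$, a set $G_t\subseteq A\cup R'$ with $\hat w(G_t)=t$.

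For this round, remove $A\cup E$ from every block. Let $\rho=\lfloor r/4\rfloor\ge t^*$. For a block $B$ and $T\subseteq B$, define $\varphi_B(T)$ as the outcome of a fixed binary search for the largest $v\in[-\rho,\rho]$ with $f(T\cup G_{\hat\theta-v})=1$. This defines a function $\varphi_B$ for every $f$. The round continues as follows.

1. Test every $\varphi_B$ using Theorem 2.1. If a test rejects, look for a witness as in Lemma 5.5.
2. Draw a validation set. For each point $z$ and block $B$, locally correct $\varphi_B$ at $z\cap B$ and at $\emptyset$. Call the difference the *computed value* of $z\cap B$. Let $V(z)$ be the sum of these values and of $\hat w_i$ over all other $i\in z\setminus E$.
3. Search for $\gamma\in\{1,\dots,W\}$, weights $u_i\in[-W,W]$ on $E$, and a threshold $\tau$. Set $u_i=\gamma\hat w_i$ on $R\setminus E$. Accept if some choice satisfies the conditions of Definition 3.1 on $R$ and $\tau$, and fits every $z$ when $u(z)$ is read as $\gamma V(z)+u(z\cap E)$. Otherwise look for a witness as in Lemma 5.5.

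**Lemma 5.4.** *If $f$ is $\epsilon$-far, then with high probability the round does not accept.*

*Proof.* We may assume that every $\varphi_B$ is $1/10$-close to an affine function $P_B$, since otherwise its test rejects. In every direction there is then an edge on whose endpoints $\varphi_B$ and $P_B$ agree. So the linear coefficients of $P_B$ have absolute value at most $2\rho$.

Let $\hat u$ equal these coefficients on the blocks, $0$ on $E$, and $\hat w$ elsewhere. This vector is fixed before the validation set is drawn, and with high probability $V(z)=\hat u(z)$ for every validation point. Also $|\gamma\hat u_i|\le Wr$. Acceptance would therefore give an admissible pair that fits the whole set, with $u$ in the span of $\hat u$ and the unit vectors of $E$. This span has dimension at most $M\le d$, so Lemma 3.4 applies. ∎

**Lemma 5.5. (Witness Lemma)** *In the yes case, if a test in step 1 rejects or the search in step 3 fails, then with high probability $b\cdot\mathrm{poly}$ further queries find a witness.*

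*Proof.* We first describe how to *audit* a block $B$. Suppose that its test rejected, or that some computed value is found to differ from $\hat w(z\cap B)$. Run with the same coins on the linear function $T\mapsto\hat w(T)$, the procedures of Theorem 2.1 are correct with high probability. So they must have read a value $\varphi_B(T)\ne\hat w(T)$, which we locate by looking up $\hat w$ on $B$.

By Lemma 3.3, $|\hat w(T)|\le Wk(B)\le\rho$. The binary search for $\varphi_B(T)$ must therefore have queried a set $S$ with $f(S)\ne[\hat w(S)\ge\hat\theta]$. This set forms an inversion with $G_{\hat\theta}$ or $G_{\hat\theta-1}$, and Lemma 5.3 gives a witness. This settles step 1. It also lets us assume that all computed values lie in $[-\rho,\rho]$.

Now suppose that step 3 fails. Let $\bar V(z)$ be $V(z)$ truncated to $[-t^*,t^*]$, and let $\bar z=(z\cap E)\cup G_{\bar V(z)}$. Since $G_{\bar V(z)}\subseteq A$ and $t^*\ge W|E|+W$,
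$$f(\bar z)=[\,gV(z)+w(z\cap E)\ge\theta\,].$$
By (5.2), the choice $\gamma=g$, $\tau=\theta$ and $u=w$ on $E$ satisfies the conditions on $R$ and $\tau$. As the search failed, some validation point has $f(z)\ne f(\bar z)$. We find one, and walk from $z$ to $\bar z$ by trading parts of $z$ for ruler coordinates.

Split $z\setminus(A\cup E\cup R)$ into *pieces*. These are the sets $z\cap B$, with their computed values, and the remaining singletons $\{i\}$, with values $\hat w_i$. Add one empty piece of value $0$. If $V(z)>t^*$, also add $V(z)-t^*$ empty pieces of value $-1$. If $V(z)<-t^*$, add $-t^*-V(z)$ empty pieces of value $+1$.

Let $t_0=\hat w(z\cap(A\cup R'))$, and let $t_j$ be $t_0$ plus the values of the first $j$ pieces. The last $t_j$ equals $\bar V(z)\in[-\rho,\rho]$. We order the pieces greedily. If $t_j>0$, take a negative piece next, and if $t_j\le0$, take a positive one. If no such piece is left, take any piece.

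While $t_j$ is outside $[-\rho,\rho]$, a piece of the desired sign is left, so $t_j$ moves toward this interval by at least $1$ and does not jump over it. Once inside, it stays inside: a piece of the desired sign keeps it there, and without one it moves monotonically to $\bar V(z)$. Since $t_0$ is within $W|A|$ of $I$, there is an index $1\le j_1\le W|A|$ such that $t_j\in I$ for all $j\ge j_1$. For these $j$, let
$$S_j=(z\cap E)\ \cup\ G_{t_j}\ \cup\ (\text{the pieces after the $j$th}).$$

The sequence $z,S_{j_1},S_{j_1+1},\dots$ ends at $\bar z$. Binary search finds consecutive terms $S,S'$ with $f(S)=f(z)$ and $f(S')=f(\bar z)$. They differ only on $A\cup R'$ and at most $W|A|$ pieces, so $|S\triangle S'|\le b\cdot\mathrm{poly}$. Look up $\hat w$ on these pieces. If a computed value is wrong, audit its block. Otherwise $\hat w(S')-\hat w(S)$ is the total value of the empty pieces used in this step.

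If $|V(z)|\le t^*$, this total is $0$, so $S$ and $S'$ form an inversion in one order. If $V(z)>t^*$, the total is at most $0$ and $f(\bar z)=1$, so $(S,S')$ is an inversion. If $V(z)<-t^*$, then symmetrically $(S',S)$ is one. Lemma 5.3 finishes the proof. ∎

### 5.4 Proof of the Main Theorem

After each round that does not accept, add the witness to $E$. Then at least a $1/(2W^3)$ fraction of $E$ is exceptional.

When $|E|\ge M$, draw a random $s_0$-subset of $E$. With high probability it has at least $2W^2$ exceptional coordinates, so $W$ of them share a weight. Identify them by comparing each drawn $i$ with $j_0$, using Lemma 5.1 with $K=(E^+\cup E)\setminus\{i,j_0\}$. Add them to $A$ as a new class and reset $E=\emptyset$. This replaces $g$ by a proper divisor. No witness exists once $g=1$, so there are at most $M\log W+1\le r_0$ rounds.

*Proof of Theorem 1.1.* The tester runs Section 3, followed by Section 4 if $r<r_0$ and by this section otherwise. If $f$ is $\epsilon$-far, Lemmas 3.4 and 5.4 show that with high probability it never accepts.

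In the yes case, Lemmas 4.1 and 5.5 and the bounds on the number of rounds show that it accepts unless one of three things happens.

- A high-probability event fails. This has probability at most $0.01$.
- One of the at most $r_0N$ validation points causes an immediate rejection. By Lemmas 3.1 and 3.2 and the stopping rule of the loops, this has probability at most $4\eta r_0N=0.04$.
- One of the at most $\log W+2$ subsets drawn for calibration contains a rare weight. By (5.1), this has probability at most $0.01$.

Each loop makes at most $b\cdot\mathrm{poly}$ updates. It uses at most $\ell/\eta=\mathrm{poly}/\epsilon$ draws per update, and $\mathrm{poly}$ queries per draw. There are $\mathrm{poly}$ rounds, each costing $Nb\cdot\mathrm{poly}$ queries, and the calibrations cost $\mathrm{poly}$. The total is $b\cdot\mathrm{poly}/\epsilon$. ∎

## 6 Lower Bounds

### 6.1 Polynomial Weights

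As in [10], we place the samples on a hyperplane whose other points are hard to find. Using points of constant Hamming weight keeps its coefficients polynomial.

*Proof of Theorem 1.2(i).* By padding, assume that $L^2$ divides $n$. Arrange the coordinates into $L\times L$ grids, and call their rows and columns *lines*. We first find an integer vector $a$, with entries $O(n^L)$, such that an $L$-set $S$ has $a(S)=0$ exactly when it is a line.

In each grid, choose the entries of an $(L-1)\times(L-1)$ subgrid uniformly from $[n^L]$, and complete them so that every line sums to $0$. Then $a(S)$ is a nonzero linear form in the random entries unless $S$ lies in the span of the lines. A $0/1$ matrix with entries $c_i+c'_j$ is a union of rows or a union of columns, so an $L$-set in this span is a line. A nonzero form vanishes with probability at most $n^{-L}$, and a union bound gives $a$.

Given labels on the lines, extend them to a function $f$ by $f(S)=[|S|>L]$ when $|S|\ne L$, and $f(S)=[a(S)>0]$ on the other $L$-sets. Let $\mathcal D$ be uniform on the lines. Call a grid *bad* if all its rows have one label and all its columns have the other. The rows and the columns have the same vector sum, so every halfspace errs on a line of each bad grid.

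If no grid is bad, we can assign each line a nonzero integer of size $O(L)$, positive exactly when its label is $1$, so that rows and columns have equal totals in each grid. These are the line sums of an integer vector $v$ with entries $O(L^2)$. Then $f$ is the halfspace with weights $c_2+c_1a_i+v_i$ and threshold $c_2L$, for suitable $c_1=O(1)$ and $c_2=O(n^L)$. Its weight is at most $n^{L+1}$ for large $n$.

Label each grid independently and uniformly, subject to the number of ones having the parity of $L+1$ (yes instances) or of $L$ (no instances). Then permute the coordinates at random. Yes instances have no bad grid. In a no instance each grid is bad with probability $4^{1-L}$, so $f$ is $(4^{-L}/L)$-far with probability $1-o(1)$.

Consider a tester of complexity $q\le n/(2L)$. Whenever it draws a sample or queries an $L$-set, tell it the grid positions of those coordinates. A grid is *hit* by each sample from it, and by each previously unrevealed query coordinate in it. There are at most $qL$ hits, and each lands in a given grid with conditional probability at most $2L^2/n$. So some grid is hit $L$ times with probability at most $n(2qL^3/n)^L$. This is below $0.1$ when $q\le cn^{1-1/L}$ for a small $c=c(L)$.

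Until that happens, every fully revealed line has been sampled, since any other hit reveals at most one of its cells. The tester thus sees fewer than $L$ labels per grid. These are independent and uniform in both cases, so its advantage is at most $0.1$. ∎

### 6.2 Weight One

We adapt the block construction of Chen and Xie [11], which builds on [13]. We need the yes instances to be disjunctions while the no instances are far from *all* halfspaces. Notation in this subsection is local.

*Proof of Theorem 1.2(ii).* Let $d=4\lceil\log n\rceil$ and $q=\lfloor cn^{1/3}/d\rfloor$, where $C$ is a large constant and $c$ is small in terms of $C$. Assign the following roles to the coordinates at random: $Cqd$ blocks of size $h=Cq^2d^2$; $Cq^2$ pairs $\{\alpha,\bar\alpha\}$ of *special* coordinates; and a *twin* $\alpha^\circ$ of each special coordinate. The others, at least $n/2$ of them, are *ordinary*. For each special $\alpha$, independently let $I_\alpha$ be the union of $d$ random blocks.

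In a yes instance, $f$ is the disjunction of the ordinary and special coordinates, and $\mathcal D$ is uniform on the points $I_\alpha+\alpha^\circ$ and $I_\alpha+\bar\alpha$.

Say that $z$ *masks* $\alpha$ if it meets at least $d/2$ blocks of $I_\alpha$. In a no instance, $f(z)=1$ exactly when $z$ contains an ordinary coordinate or an unmasked special one, and $\mathcal D$ is uniform on the points $I_\alpha+\alpha$ and $I_\alpha+\bar\alpha$. With probability $1-o(1)$, no $I_\alpha$ masks $\bar\alpha$. Then $I_\alpha+\alpha$ and $I_{\bar\alpha}+\bar\alpha$ have label $0$, while $I_\alpha+\bar\alpha$ and $I_{\bar\alpha}+\alpha$ have label $1$. The two pairs have the same vector sum, so $f$ is $1/4$-far.

Draw a no instance $f$ and $q$ samples. Except with probability $1/C$, the samples come from distinct pairs. For each negative sample $I_\alpha+\alpha$, exchange the roles of $\alpha$ and $\alpha^\circ$. This gives a correctly distributed yes instance $f'$ with the same samples. We run the tester on $f'$ and show that $f$ is likely to agree on all $q$ queries.

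For each query, inspect the roles of its coordinates outside the samples, one at a time, stopping at the first ordinary one. If there is one, both functions equal $1$. The answer of $f'$ is determined by the roles inspected and those in the samples, so each newly inspected role is uniform among the remaining ones. It is ordinary with probability at least $1/3$. Hence, except with probability $3/C+o(1)$, at most $Cq$ coordinates are inspected and none is special or a twin. The functions can then disagree on a query $z$ in only two ways.

1. *The query masks the coordinate $\bar\alpha$ of a positive sample.* It meets only blocks that were sampled or inspected, and there are at most $2qd$ of those. The set $I_{\bar\alpha}$ is independent of the run. So this has probability at most $2^d(2/C)^{d/2}\le2^{-d}$ per sample.

2. *The query contains the coordinate $\alpha$ of a negative sample without masking it.* By a similar estimate, with probability $1-o(1)$ every sample has at least $3d/4$ blocks that occur in no other sample. Let $P$ consist of $\alpha$ and these blocks. Permuting roles within $P$ does not change the run. If $|z\cap P|\le d^2$, then $\alpha\in z$ with probability at most $d^2/h$. Otherwise $z$ fails to mask $\alpha$ with probability at most $2^d(2/3)^{d^2}$.

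Summing over samples and queries, the tester's advantage is at most $5/C+o(1)$. ∎

## A Missing Proofs

*Proof of Lemma 2.1.* The variance of $w(Y_p)$ is $\sigma^2\ge p\,k(Y)/2\ge400W^2$, and each centered summand is bounded by $W$. By the Berry–Esseen theorem, its distribution function is within $W/\sigma\le0.05$ of that of the Gaussian with the same mean and variance. This Gaussian gives mass at most $0.04$ to any interval of length $2W$. So $\Pr[|w(Y_p)|<W]\le0.14$. If the mean has absolute value at most $1$, each tail has probability at least $0.5-0.04-0.05$. ∎

*Proof of Lemma 2.2.* We use the standard fourth moment method. Let $\sigma^2=\mathbb EX^2$. If $\sigma^2\le1/8$, Chebyshev's inequality suffices. Otherwise $\mathbb EX^4\le3\sigma^4+a^2\sigma^2\le11a^2\sigma^4$, and Hölder's inequality gives
$$(\mathbb E|X|)^2\ge\sigma^6/\mathbb EX^4\ge\sigma^2/(11a^2).$$
Since $X$ has mean zero, Cauchy–Schwarz gives $\mathbb E|X|\le2\sigma\sqrt{\Pr[X<0]}$. Combining the two bounds proves the lemma. ∎

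*Proof of Proposition 1.1.* Following the method of [4], we reduce from set disjointness, which requires $\Omega(n)$ bits of communication [16]. Alice and Bob hold subsets of $[n]$. Let $w_i\in\{0,1,2\}$ be the number of these subsets that contain $i$. Add $3n$ extra coordinates of weight $1$, and let $f$ have threshold $3n$.

To sample from $\mathcal D$, pick $S\subseteq[n]$ uniformly and add either $3n-w(S)$ or $3n-w(S)-1$ random extra coordinates, each with probability $1/2$. With public coins, every sample or query can be simulated with $O(\log n)$ bits. If the sets are disjoint, then $f$ has weight $1$.

Now suppose that $w_i=2$, and that a halfspace of weight $1$, with weights $u$ and integer threshold $\tau$, has error less than $1/20$. Let $P$ be a positive sample conditioned on $i\notin P$, and let $j,j',j''$ be distinct random extra coordinates in it. Put $P'=P+i-j-j'$. Each of the five points
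$$P,\qquad P-j,\qquad P-j',\qquad P',\qquad P'-j''$$
has density at most $4$ relative to $\mathcal D$. So with positive probability all five are classified correctly. This forces $u(P)=u(P')=\tau$ and $u_j=u_{j'}=1$. Hence $u_i=2$, a contradiction. ∎
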